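# Cutting plane methods for pseudomonotone variational inequalities without the plus condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical cutting plane scheme for a variational inequality evaluates the map at an interior point of the current localization set, cuts through that point, and keeps every cut. For pseudomonotone maps its known guarantees require an extra condition, such as pseudomonotonicity⁺. We show that a suitable choice of points makes this condition unnecessary. For a Lipschitz pseudomonotone map on a polytope in $\mathbb R^n$, suitably scaled, $O(n^2\log^2(n/\varepsilon))$ iterations and at most one final bisection give an $\varepsilon$-solution. For an arbitrary, possibly discontinuous, pseudomonotone map on a convex body of unit diameter, $O(n\varepsilon^{-2}\log(1/\varepsilon))$ iterations give an iterate that satisfies the inequality up to $\varepsilon$-perturbations of its arguments. If cuts may be discarded, a randomized method finds such a point, nearly as good for a given convex objective as the best Minty solution, with $O(n\log(n/\varepsilon)\log\log(1/\varepsilon))$ expected evaluations. For small $\varepsilon$ this is optimal up to the last factor.

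*Keywords:* Variational inequalities; Cutting planes; Pseudomonotonicity; Oracle complexity; Equilibrium selection

## 1. Introduction

Goffin, Marcotte and Zhu [6] treat a variational inequality with map $F$ and feasible set $C$ by the scheme

$$x^k\in\operatorname{int}C^k,\qquad C^{k+1}=\{x\in C^k: F(x^k)^T(x-x^k)\le0\},\tag{1}$$

with $x^k$ an analytic center. We call any method of the form (1) *pure*. Pseudomonotonicity ensures that no solution is cut off, but not that the iterates approach one. For this reason [6] assumes pseudomonotonicity⁺ to obtain convergence, and pseudo-co-coercivity to obtain a bound of order $\varepsilon^{-4}$, up to a logarithm. Related assumptions appear in [11, 12]. They were later studied as the conditions under which cutting plane methods apply [3, 8].

Two ways around them are known. If $F$ is monotone, one can average the iterates [15, 16]. Otherwise one leaves scheme (1) and takes the cut from an auxiliary point [13]. The strongest result of this kind is that of Anagnostides, Farina, Sandholm and Zhang [1]. They add an extragradient step to the ellipsoid method and make the primal gap small in polynomial time, for Lipschitz maps with a Minty solution. They also show that the ellipsoid method fails without this step, and that the dual gap is intractable under their hypothesis. Soleymani, Farina and Jaillet [18] allow set-valued maps, but need a resolvent oracle.

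We prove that scheme (1) does not need the plus condition. Theorem 1 gives a pure method for every pseudomonotone map, continuous or not, whose last iterate is an approximate solution. Theorem 2 gives a pure method with logarithmic dependence on the accuracy, for Lipschitz pseudomonotone maps on polytopes. It may end with one bisection between two iterates, and only this bisection can leave the localization set. Theorem 3 allows cuts to be discarded. It optimizes approximately over the solution set, without continuity, at almost the oracle cost of convex minimization. All bounds count evaluations of $F$ in exact arithmetic. We do not analyze the cost of computing centers.

Several ingredients are borrowed: anchoring at a fixed point [9], confining the queries to a small region [14], obtaining deep cuts from nearby points [10], searching for a descent direction by cutting planes [4], and rechecking decisions on a dyadic schedule [17]. The main new steps are Lemmas 1 and 4.

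Section 2 fixes the notation, Section 3 treats pure methods, and Section 4 proves Theorem 3.

## 2. Basic concepts and definitions

Throughout, $C\subset\mathbb R^n$ is a convex body of diameter at most 1, $B(x,r)$ is a closed Euclidean ball, and $0<\varepsilon\le1/4$. Problem $\mathrm{VI}(F,C)$ asks for $x\in C$ with $F(x)^T(x-y)\le0$ for all $y\in C$. The map $F:C\to\mathbb R^n$ is always *pseudomonotone*:

$$F(x)^T(y-x)\ge0\ \Rightarrow\ F(y)^T(y-x)\ge0\qquad(x,y\in C).\tag{2}$$

By contraposition, (2) also holds with both inequalities strict. Continuity is not assumed unless stated, so selections of set-valued maps are included.

A *Minty point* of $K\subset C$ is a point $y\in K$ with $F(z)^T(z-y)\ge0$ for all $z\in K$. Every nonempty compact convex $K$ has one. Indeed, suppose that a convex combination $y$ of $z_1,\dots,z_m$ satisfied $F(z_i)^T(y-z_i)>0$ for all $i$. Then $F(y)^T(y-z_i)>0$ for all $i$, which is impossible. Hence Fan's KKM lemma [5] applies to the closed sets $\{y\in K:F(z)^T(z-y)\ge0\}$.

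We write $C^*$ for the set of Minty points of $C$. For continuous $F$ it is the solution set of $\mathrm{VI}(F,C)$. The primal and dual gaps are

$$g_P(x)=\sup_{y\in C}F(x)^T(x-y),\qquad g_D(x)=\sup_{y\in C}F(y)^T(x-y),$$

and $x\in C$ is an *$\varepsilon$-solution* if $g_P(x)\le\varepsilon$. We also need a notion that, like (1) and (2), depends only on the direction of $F$.

**Definition.** A point $x\in C$ is an *ordinal $\varepsil$-solution* if for every $y\in C$ there are $x',y'\in C$ with

$$\|x'-x\|\le\varepsilon,\qquad\|y'-y\|\le\varepsilon,\qquad F(x')^T(x'-y')\le0.$$

By (2), the same pair satisfies $F(y')^T(x'-y')\le0$. Hence, if $\|F\|\le M$ and $F$ has modulus of continuity $m_F$, every ordinal $\varepsilon$-solution satisfies

$$\max\{g_P(x),g_D(x)\}\le2M\varepsilon+m_F(\varepsilon).\tag{3}$$

For $y\in C$ and $0<\rho\le1$, the set $C(y,\rho)=(1-\rho)y+\rho C$ is called a *$\rho$-copy* of $C$. It lies in $C\cap B(y,\rho)$. For $S\subset C$, define the convex set

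$$\Lambda(S)=\{y\in C:F(z)^T(z-y)>0\ \text{for all }z\in S\}.$$

It decreases as $S$ increases, from $\Lambda(\emptyset)=C$ to $\Lambda(C)=\emptyset$.

We use two classical facts about the centroid of a convex body.

**(G)** A halfspace whose boundary contains the centroid contains at most the fraction $1-1/e<e^{-1/3}$ of the volume [7].

**(M)** The distance from the centroid to a supporting hyperplane is at least $1/(n+1)$ times the width of the body in the normal direction (Minkowski–Radon).

## 3. Cutting plane methods that keep all cuts

The difficulty is visible in the plane. Let $F$ be the rotation by a right angle about an interior point $x^*$ of $C$. Every cut passes through $x^*$. After a first cut at $x^0\ne x^*$, every feasible point of the ray from $x^*$ opposite to $x^0$ solves $\mathrm{VI}(F,C^1)$. Valid cuts thus create spurious solutions. Our first method avoids them by advancing cautiously. The second detects and uses them.

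Let $f:C\to[0,1]$ be continuous, with $f-\mu\|\cdot\|^2$ convex for some $\mu\in(0,1]$. Put

$$K_\tau=\{x\in C:f(x)\le\tau\},\quad\theta=\frac{\mu\varepsilon^2}{128},\quad\delta=\frac{\varepsilon^2\theta}{4},\quad N(t)=\Big\lceil3n\ln\frac1{\theta t}\Big\rceil.$$

In Algorithm 1 we take $f(x)=\|x-\bar x\|^2$ for a fixed $\bar x\in C$, and $\mu=1$.

**Algorithm 1**

*Step 0 (initialization):* $k=0$, $C^0=C$.

*Step 1 (center):* Let $m_k=\min_{C^k}f$ and $\tau_k=\theta(\lfloor m_k/\theta\rfloor+2)$. Let $x^k$ be the centroid of $C^k\cap K_{\tau_k}$.

*Step 2 (stopping criterion):* If $F(x^k)=0$, or if $k\ge N(\delta)$ and $\tau_k=\tau_{k-N(\delta)}$, return $x^k$.

*Step 3 (cut):* Define $C^{k+1}$ by (1), increase $k$ and go to Step 1.

The analysis rests on two lemmas, valid for every $f$ as above. The first transfers cuts generated anywhere in a level set to a small neighborhood of a single point.

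**Lemma 1.** *Let $y$ be a Minty point of $K_{\tau+\theta}$, let $0<\rho\le1$, and let $\kappa=\rho\theta/2$. Then*

$$y+\kappa\big(\Lambda(C(y,\rho))-y\big)\subset\Lambda(K_\tau).$$

**Proof.** Take $b\in\Lambda(C(y,\rho))$ and $z\in K_\tau$. Set $s=\rho/2$, $v=y+\kappa(b-y)$ and

$$w=(1-s)v+sz=(1-s)(1-\kappa)y+(1-s)\kappa b+sz.$$

The weight of $y$ is at least $1-\rho$, so $w\in C(y,\rho)$ and $F(w)^T(w-b)>0$. By convexity,

$$f(w)\le(1-s)(\tau+\theta)+\kappa+s\tau=\tau+\theta,$$

so $F(w)^T(w-y)\ge0$. Since $w$ is a convex combination of $y,b,z$ with positive weights, it follows that $F(w)^T(z-w)>0$. The strict form of (2) gives $F(z)^T(z-w)>0$. Finally $z-w=(1-s)(z-v)$, so $F(z)^T(z-v)>0$. $\square$

**Lemma 2.** *Let $P$ be obtained from $C$ by cuts of the form (1) at points of $K_\tau$, and let $p$ minimize $f$ on $P$. Suppose that $f(p)\ge\tau-7\theta$ and that $\Lambda(K_\tau)$ contains no $\delta$-copy of $C$. Then $p$ and all points of $P\cap K_\tau$ are ordinal $\varepsilon$-solutions.*

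**Proof.** Since $\Lambda(K_\tau)\ne C$, the set $K_\tau$ is nonempty. Let $y$ be a Minty point of $K_{\tau+\theta}$. Then $y\in P$, and strong convexity gives

$$\mu\|y-p\|^2\le f(y)-f(p)\le8\theta,$$

that is, $\|y-p\|\le\varepsilon/4$. Any point $x$ named in the lemma likewise satisfies $\|x-p\|\le\varepsilon/4$. Thus $C(y,\varepsilon/2)\subset B(x,\varepsilon)$.

If $x$ were not an ordinal $\varepsilon$-solution, $\Lambda(C(y,\varepsilon/2))$ would contain an $\varepsilon$-copy of $C$. By Lemma 1, $\Lambda(K_\tau)$ would then contain a copy of ratio $\varepsilon\cdot\varepsilon\theta/4=\delta$. $\square$

If $P\subset C$ is a convex body and $p\in P$ satisfies $f(p)\le\tau-\theta$, then $p+\theta(P-p)\subset P\cap K_\tau$. Therefore

$$\operatorname{vol}P\le\theta^{-n}\operatorname{vol}(P\cap K_\tau).\tag{4}$$

**Theorem 1.** *For every pseudomonotone $F$, Algorithm 1 is a pure method that returns an ordinal $\varepsilon$-solution after $O(n\varepsilon^{-2}\log(1/\varepsilon))$ iterations.*

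**Proof.** We have $\tau_k-2\theta\le m_k\le\tau_k-\theta$. By (4) and induction, $C^k\cap K_{\tau_k}$ is a convex body, so $x^k\in\operatorname{int}C^k$. The sequence $\tau_k$ is nondecreasing and takes at most $1+1/\theta$ values. This gives the bound on the number of iterations.

If $F(x^k)=0$, there is nothing more to prove. In the other stopping case, (G) and (4) give

$$\operatorname{vol}C^k<\theta^{-n}e^{-N(\delta)/3}\operatorname{vol}C\le\delta^n\operatorname{vol}C.$$

All iterates lie in $K_{\tau_k}$, so $\Lambda(K_{\tau_k})\subset C^k$, and Lemma 2 applies. $\square$

We now turn to logarithmic dependence on $\varepsilon$. The idea is that, because the iterates are *interior*, a spurious solution is supported by only one cut. Let $C$ be a polytope and let $x$ solve $\mathrm{VI}(F,C^k)$. Suppose that the cut at $x^j$ is the latest one with a positive multiplier. Then $F(x^j)^T(x-x^j)=0$, so $F(x)^T(x-x^j)\ge0$ by (2). A positive multiplier on any earlier constraint would make this quantity negative. Hence $F(x)$ is a negative multiple of $F(x^j)$. We shall see that $F$ then vanishes between $x$ and $x^j$. What has to be proved is a version that tolerates errors.

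**Assumption 1.** $C$ is a polytope containing a ball $B(c_0,\varepsilon)$, $\|F\|\le1$, and $F$ is Lipschitz with constant 1.

Every Lipschitz problem on a full-dimensional polytope takes this form after scaling and, if necessary, decreasing $\varepsilon$. Put

$$\gamma=\varepsilon^4/100,\qquad\sigma=\varepsilon\gamma/(48n).$$

Write $g_k=F(x^k)/\|F(x^k)\|$, and let $s_k(y)=g_k^T(x^k-y)$ be the slack of cut $k$.

**Algorithm 2**

*Step 0 (initialization):* $k=0$, $C^0=(1-\varepsilon/2)C+(\varepsilon/2)c_0$.

*Step 1 (new phase):* Let $c$ be the centroid of $C^k+B(0,\sigma/2)$.

*Step 2 (center):* Let $x^k$ be the centroid of $D^k=C^k\cap B(c,\sigma)$.

*Step 3 (stopping criteria):* If $g_P(x^k)\le\varepsilon$, return $x^k$. If some $j<k$ satisfies

$$\|g_j+g_k\|\le\gamma,\qquad s_j(x^k)\le\gamma,\tag{5}$$

perform $\lceil\log_2(1/\varepsilon)\rceil$ bisection steps for a zero of $g_j^TF$ on $[x^j,x^k]$, and return the midpoint of the last interval.

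*Step 4 (cut):* Define $C^{k+1}$ by (1) and increase $k$. Go to Step 1 if $\operatorname{dist}(c,C^k)>\sigma/2$, and to Step 2 otherwise.

The iterates also satisfy (1) if the localization sets are started from $C$ instead of $C^0$. Note that

$$B(c_0,\varepsilon/2)\subset C^0,\qquad C^0+B(0,\varepsilon^2/2)\subset C,$$

and that $\|F(x^k)\|>\varepsilon$ whenever $g_P(x^k)>\varepsilon$.

We need a quantitative form of (2). Let $w\in C$ and $s=\max\{0,s_j(w)\}$, and suppose that $w'=w+sg_j$ lies in $C$. Then $F(w')^T(x^j-w')\le0$ by (2), and $\|x^j-w'\|\le\|x^j-w\|$. The Lipschitz condition therefore gives

$$F(w)^T(x^j-w)=F(w)^T(x^j-w')+sF(w)^Tg_j\le s\big(\|x^j-w\|+\|F(w)\|\big).\tag{6}$$

**Lemma 3.** *Under Assumption 1, a point $x$ returned by the bisection satisfies $\|F(x)\|\le\varepsilon$.*

**Proof.** Let $x\in[x^j,x^k]$ and let $v$ be a unit vector orthogonal to $g_j$. Put $h=2\sqrt\gamma$ and $w=x+hv$. Then $B(w,2\gamma)\subset C$. From (5), $s_j(w)\le\gamma$ and $s_k(w)\le2\gamma$. Applying (6) to $x^j$ and to $x^k$, and taking a convex combination, yields $F(w)^T(x-w)\le4\gamma$. Hence

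$$-F(x)^Tv\le4\gamma/h+h=4\sqrt\gamma\le\varepsilon/2.$$

So the component of $F$ orthogonal to $g_j$ has norm at most $\varepsilon/2$ on the whole segment. The 1-Lipschitz function $g_j^TF$ is positive at $x^j$ and negative at $x^k$. Its absolute value at the returned point is therefore at most $\varepsilon/2$. $\square$

Let $r_k$ be the radius of the largest ball in $C^k$. At Step 2 we have $\operatorname{dist}(c,C^k)\le\sigma/2$, so $D^k$ contains a homothetic image of $C^k$ of ratio $\sigma/2$. Together with (M), this gives

$$\operatorname{vol}D^k\ge(\sigma/2)^n\operatorname{vol}C^k,\qquad B\Big(x^k,\frac{\sigma r_k}{n+1}\Big)\subset C^k.\tag{7}$$

Number the phases $1,2,\dots$, and let $q(k)$ be the phase of iteration $k$. Put

$$A=\frac2{\varepsilon^2},\qquad\xi=\frac{\gamma}{12(n+1)},\qquad\nu=\frac{\xi^2\sigma}{12(n+1)^2A}.$$

The next lemma says that the localization set cannot become thin quickly unless the algorithm stops.

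**Lemma 4.** *Under Assumption 1, if Algorithm 2 does not stop at iteration $k$, then $r_{k+1}>\nu^{q(k)}r_0$.*

**Proof.** Take the first $k$ for which the claim fails, and write $q=q(k)$ and $r=r_{k+1}$. Then

$$r\le\nu^qr_0\le\gamma/3,\qquad r_j\ge\nu^{q(j)}r_0\quad(j\le k).$$

Give the facets of $C^0$ negative indices $i$, with unit outer normals $g_i$ and slacks $s_i$. The number $r$ is the value of the linear program $\max_y\min_{i\le k}s_i(y)$. By duality there are weights $\lambda_i\ge0$ with sum 1, at most $n+1$ of them positive, such that

$$\sum_i\lambda_ig_i=0,\qquad\sum_i\lambda_is_i(y)=r\quad\text{for all }y\in\mathbb R^n.\tag{8}$$

For iterates $0\le i<j\le k$ we claim that

$$s_j(x^i)\ge-A_{ij}\,s_i(x^j),\qquad A_{ij}=\begin{cases}1+1/(2n)&\text{if }q(i)=q(j),\\A&\text{otherwise.}\end{cases}\tag{9}$$

If $s_i(x^j)\le\varepsilon^2/2$, then (6) gives (9) with the factor $1+\|x^i-x^j\|/\varepsilon$. This factor is at most $A$. Within one phase, $s_i(x^j)\le\|x^i-x^j\|\le2\sigma$, so (6) applies and the factor is at most $1+1/(2n)$. If $s_i(x^j)>\varepsilon^2/2$, then (9) follows from $s_j(x^i)\ge-1$.

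Rank the iterates of positive weight as $0,1,\dots$ in chronological order, and set

$$\pi_j=(2A)^{q(j)}(1+1/n)^{\operatorname{rank}(j)}.$$

Then $\pi_j\le3(2A)^q$. For any two such iterates $i<j$ we also have $\pi_j-A_{ij}\pi_i\ge\pi_j/(2n+2)$. Put $y=x^j$ in (8), multiply by $\pi_j\lambda_j$, and sum over $j$. Pairing the terms $s_i(x^j)$ and $s_j(x^i)$ and using (9), we obtain

$$\sum_{j\ge0}\frac{\pi_j\lambda_j}{2n+2}\sum_{i<j}\lambda_is_i(x^j)\le3(2A)^qr.$$

The inner sums include the facets, and all terms are nonnegative.

Call an iterate $j$ *old* if $q(j)<q$. By (7), $s_i(x^j)\ge\sigma\nu^{q(j)}r_0/(n+1)$ for all $i<j$. Since $2A\nu\le1$, every old $j$ satisfies

$$\lambda_j\sum_{i<j}\lambda_i\le\frac{6(n+1)^2}{\sigma}(2A\nu)^{q-q(j)}\le\xi^2.\tag{10}$$

Every iterate $i$ of the current phase satisfies $\|x^i-x^k\|\le2\sigma$, and hence $\|g_i-g_k\|\le4\sigma/\varepsilon\le\gamma/12$. There are two cases.

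*Case 1: Every old iterate has weight at most $\xi$.* Since $g_P(x^k)>\varepsilon$, some $y_0\in C^0$ has $s_k(y_0)>\varepsilon/2$. Let $y=(1-\varepsilon/4)y_0+(\varepsilon/4)c_0$. At $y$, each facet of $C^0$ has slack at least $\varepsilon^2/8$. Each cut of the current phase has slack at least $\varepsilon/4-\gamma\ge\varepsilon^2/8$. The old cuts have slack at least $-1$ and total weight at most $\gamma/12$. By (8),

$$r\ge(1-\gamma/12)\varepsilon^2/8-\gamma/12>\gamma,$$

a contradiction.

*Case 2: Some old iterate has weight greater than $\xi$.* Let $j$ be the latest one. By (10), all earlier constraints together have weight less than $\xi$. The later old iterates together have weight at most $n\xi$. If $a$ is the total weight of the current phase, (8) gives

$$\lambda_j+a\ge1-\gamma/12,\qquad|\lambda_j-a|\le\|\lambda_jg_j+ag_k\|\le\gamma/6.$$

Thus $\lambda_j\ge1/3$ and $\|g_j+g_k\|\le\gamma$. Since $x^k\in C^{k+1}$, all slacks at $x^k$ are nonnegative, and (8) gives $s_j(x^k)\le3r\le\gamma$. So (5) holds and the algorithm stops at iteration $k$, again a contradiction. $\square$

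**Theorem 2.** *Let $F$ be pseudomonotone and let Assumption 1 hold. Algorithm 2 returns an $\varepsilon$-solution after $O(n^2\log^2(n/\varepsilon))$ iterations of scheme (1), followed by at most $\lceil\log_2(1/\varepsilon)\rceil$ evaluations on one segment. If $\|F\|>\varepsilon$ on $C$, these last evaluations do not occur.*

**Proof.** The output is an $\varepsilon$-solution by Step 3 and Lemma 3, which also gives the last assertion.

When a phase ends, $C^k+B(0,\sigma/2)$ no longer contains $c$. By (G), its volume has been multiplied by at most $e^{-1/3}$ during that phase. This set always contains a ball of radius $\sigma/2$, so the number of phases is at most $Q=1+3n\ln(4/\sigma)$.

Suppose that iterations $k_0\le k_1$ belong to one phase. Applying (G) to the sets $D^k$ and using (7), we get

$$k_1-k_0\le3n\ln(2/\sigma)+3\ln\frac{\operatorname{vol}C^{k_0}}{\operatorname{vol}C^{k_1}}.$$

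By Lemma 4, every $C^k$ contains a ball of radius $\nu^Q\varepsilon/2$. Summing over the phases bounds the number of iterations by

$$Q\big(1+3n\ln(2/\sigma)\big)+3n\ln\frac{2}{\nu^Q\varepsilon}=O(n^2\log^2(n/\varepsilon)).\qquad\square$$

**Remark 1.** Lemmas 1 and 4 apply (2) to pairs of points neither of which need be a solution. This is the information that an analysis based only on the validity of the cuts leaves unused.

**Remark 2.** Theorem 2 bounds only the primal gap. For continuous $F$, Theorem 1 bounds both gaps through (3). We do not know whether the final bisection can be avoided while keeping a bound polynomial in $n$ and $\log(1/\varepsilon)$.

## 4. Extensions

Algorithm 1 raises the level slowly because it cannot withdraw a cut. If cuts may be discarded, the level can be searched for, and the level function can carry an objective. Assumption 1 is no longer in force.

**Theorem 3.** *Let $F$ be any pseudomonotone map, and let $\varphi:C\to[0,1]$ be a known continuous convex function. There is a randomized algorithm whose output is always an ordinal $\varepsilon$-solution $p$ with*

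$$\varphi(p)\le\min_{C^*}\varphi+\varepsilon,\tag{11}$$

*and whose expected number of evaluations of $F$ is $O(n\log(n/\varepsilon)\log\log(1/\varepsilon))$.*

Take $f=(\varphi+\varepsilon\|\cdot-\bar x\|^2)/2$ and $\mu=\varepsilon/2$, with $\theta$, $\delta$ and $N$ as in Section 3.

**Procedure TEST$(\tau,t)$.** Start with $P=C$ and repeat the following. Let $p$ minimize $f$ on $P$. If $f(p)>\tau-\theta$, answer *low* and return $p$. Otherwise let $z$ be the centroid of $P\cap K_\tau$. If $N(t)$ cuts have been made, or if $F(z)=0$, answer *high*. Otherwise cut $P$ at $z$ as in (1).

A point returned with a low answer satisfies (11), because $C^*\subset P$. A high answer implies

$$\operatorname{vol}\Lambda(K_\tau)<t^n\operatorname{vol}C.\tag{12}$$

This follows from (G) and (4), except when $F(z)=0$, in which case $\Lambda(K_\tau)$ is empty.

Bisection on $\tau\in[0,1]$ with $t=\delta$, followed by Lemma 2, already gives the output of Theorem 3 deterministically, with $O(n\log^2(1/\varepsilon))$ evaluations. To improve the dependence on $\varepsilon$, we share work between levels. Put

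$$\eta=\frac{\delta}{3(n+1)},\qquad\lambda=\frac{\theta\eta}{3},\qquad T=\lceil3n\ln(1/\lambda)\rceil.$$

We store convex bodies of two kinds, X-records and Y-records, each with a level and a count. Initially $C$ is an X-record of level 1 and a Y-record of level 0, both with count 0. Let $a(\tau)$ be the largest count among X-records of level at least $\tau$. Let $b(\tau)$ be the largest count among Y-records of level at most $\tau$. By convention $a(0)=b(1)=\infty$.

**A step at level $\tau\in(0,1)$.** Choose records $X$ and $Y$ attaining $a(\tau)$ and $b(\tau)$, with centroids $x$ and $y$.

1. If $f(x)>\tau$, cut $X$ through $x$ by a halfspace containing $K_\tau$.
2. Otherwise draw $\zeta$ uniformly from $C$ and evaluate $F$ at
$$z=(1-\theta-\lambda)x+\theta y+\lambda\zeta\in K_{\tau+2\theta}.$$
If $F(z)=0$, cut $Y$ through $y$ arbitrarily. If not, let $g$ be the positive multiple of $F(z)$ with $\max_{v,v'\in C}g^T(v-v')=1$. If $g^T(x-y)\ge\eta$, cut $X$ by $g^T(\cdot-x)\le0$. Otherwise cut $Y$ by $g^T(\cdot-y)\le0$.

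The resulting body is added as a new record of the same kind, with level $\tau$ and with count one more than its parent.

Thus $a$ is nonincreasing in $\tau$, $b$ is nondecreasing in $\tau$, and neither decreases with time. Each step raises $a(\tau)$ or $b(\tau)$ by one. By (G), a record of count at least $T$ contains no $\lambda$-copy of $C$.

**Lemma 5.** *There is a number $S=O(T\log\log(1/\varepsilon))$, known in advance, such that at most $S$ steps produce levels $\alpha\le\beta\le\alpha+\theta$ with $a(\alpha)\ge T$ and $b(\beta)\ge T$.*

**Proof.** Let $\ell=\lceil\log_2(1/\theta)\rceil\le T$ and $u=\lceil T/\ell\rceil$. A *bracket of margin $d$* is a quadruple $(\alpha,\beta,i,j)$ with $\alpha\le\beta$ and

$$a(\beta)\ge i,\qquad b(\alpha)\ge j,\qquad a(\alpha)\ge i+d,\qquad b(\beta)\ge j+d.$$

Its *potential* is $i+j-u\log_2(\beta-\alpha)$, possibly infinite. A *race to $d$* at $\tau\in[\alpha,\beta]$ performs steps at level $\tau$ until $a(\tau)\ge i+d$ or $b(\tau)\ge j+d$. It takes at most $2d$ steps, and none if $\tau\in\{0,1\}$.

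Let $m=2^hu$. We prove the following by induction on $h$. From a bracket of margin $4m$, at most $(16h+4)m$ steps produce a bracket of margin $2m$ on a subinterval, with $i$ and $j$ no smaller, and with potential larger by at least $m$.

For $h=0$, race to $2u$ at the midpoint. The midpoint replaces $\alpha$ if $a$ reaches its target, and replaces $\beta$ otherwise.

For $h\ge1$, start from $(\alpha,\beta,i,j)$ and perform the following round twice. Apply the case $h-1$ to the current bracket, obtaining $(\alpha',\beta',i',j')$ of margin $m$. Then race to $2m$ at $\alpha'$ and at $\beta'$, relative to $i',j'$.

- If $b(\alpha')\ge j'+2m$, return $(\alpha,\alpha',i+m,j)$ at once. This bracket has margin $2m$, because $a(\alpha')\ge i'+m$ and $a(\alpha)\ge i+4m$. Its potential has increased by at least $m$.
- If $a(\beta')\ge i'+2m$, return $(\beta',\beta,i,j+m)$, symmetrically.
- Otherwise $(\alpha',\beta',i',j')$ now has margin $2m$, and it becomes the current bracket.

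If both rounds are completed, each has increased the potential by at least $m/2$. The four races take at most $16m$ steps. This completes the induction.

Apply the statement to $(0,1,0,0)$, with $h$ chosen so that $3\ell\le2^h<6\ell$. Then $u\ell+2T\le m\le12T$. The resulting bracket has $a(\alpha)\ge T$, $b(\beta)\ge T$ and potential at least $u\ell+2T$. Hence $\beta-\alpha\le\theta$, or $i\ge T$, or $j\ge T$. In the second case replace $\alpha$ by $\beta$, and in the third replace $\beta$ by $\alpha$. $\square$

Set $t_0=\lambda^2\theta/(4S)$.

**Lemma 6.** *For the levels of Lemma 5, $\Lambda(K_{\beta+2\theta})$ contains no $\delta$-copy of $C$. Moreover, $\mathrm{TEST}(\alpha-3\theta,t_0)$ answers low with probability at least $1/2$.*

**Proof.** The first assertion is trivial if $\beta=1$. Otherwise suppose that $\Lambda(K_{\beta+2\theta})$ contains a $\delta$-copy, with centroid $v$. Consider a step that cuts a Y-record at a level at most $\beta$. Its point $z$ lies in $K_{\beta+2\theta}$, so $F(z)\ne0$. By (M), $g^T(z-v)\ge\delta/(n+1)=3\eta$. Therefore

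$$g^T(z-v')\ge2\eta>\eta+\lambda>g^T(z-y)\qquad\text{for all }v'\in C(v,\eta),$$

and the cut keeps $C(v,\eta)$. The ancestors of a Y-record have levels no higher than its own. So every Y-record of level at most $\beta$ contains $C(v,\eta)$, contrary to $b(\beta)\ge T$.

For the second assertion, let

$$\tau^\circ=\inf\{\tau:\operatorname{vol}\Lambda(K_\tau)<t_0^n\operatorname{vol}C\}\in[0,1],$$

and fix a Minty point $y^\circ$ of $K_{\tau^\circ+2\theta}$. Neither depends on the random choices. By Lemma 1 with $\tau=\tau^\circ+\theta$, the set $E=\Lambda(C(y^\circ,\lambda))$ satisfies

$$\operatorname{vol}E\le\Big(\frac{2t_0}{\lambda\theta}\Big)^n\operatorname{vol}C=\Big(\frac{\lambda}{2S}\Big)^n\operatorname{vol}C.$$

Given the past, each point $z$ is uniform in a translate of $\lambda C$. So with probability at least $1/2$ none of these points lies in $E$. Assume that this is the case.

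Then $g^T(y^\circ-z)\le\lambda$ whenever $F(z)\ne0$. Otherwise $F(z)^T(w-z)>0$ for all $w\in C(y^\circ,\lambda)$, and the strict form of (2) would put $z$ in $E$. Consequently, whenever $X$ is cut in item 2,

$$g^T(w-z)\le2\lambda=\theta\eta-\lambda\le g^T(x-z)\qquad\text{for all }w\in C(y^\circ,\lambda),$$

so the cut keeps $C(y^\circ,\lambda)$. This copy lies in $K_{\tau^\circ+3\theta}$, so cuts of item 1 at levels at least $\tau^\circ+3\theta$ also keep it. The ancestors of an X-record have levels no lower than its own. Hence every X-record of level at least $\tau^\circ+3\theta$ has count less than $T$.

It follows that $\alpha-3\theta<\tau^\circ$, which is also true if $\alpha=0$. By (12), the answer cannot be high. $\square$

**Proof of Theorem 3.** Perform the search of Lemma 5 and then $\mathrm{TEST}(\alpha-3\theta,t_0)$. Repeat independently until the answer is low, and return its point $p$. This point satisfies (11). By Lemma 6, the hypotheses of Lemma 2 hold with $\tau=\alpha+3\theta\ge\beta+2\theta$, so $p$ is an ordinal $\varepsilon$-solution. The expected number of repetitions is at most 2, and each uses at most $S+N(t_0)$ evaluations. $\square$

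**Remark 3.** Let $F$ be a subgradient selection of a convex function $\psi$ with Lipschitz constant $M$. Then $F(x')^T(x'-y')\le0$ implies $\psi(x')\le\psi(y')$, so an ordinal $\varepsilon$-solution minimizes $\psi$ within $2M\varepsilon$. Minimizing a convex function that is 1-Lipschitz for the maximum norm on $[-1,1]^n$ to accuracy $\varepsilon'$ requires $\Omega(n\log(1/\varepsilon'))$ first-order queries, even with randomization [2]. After scaling the cube to unit diameter, $\varepsilon'=4\sqrt n\,\varepsilon$. Thus, for $\varepsilon\le1/(16n)$, Theorem 3 is optimal up to the factor $\log\log(1/\varepsilon)$. We leave open whether this factor is necessary.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition", arXiv:2504.03432 (2025).

[2] G. Braun, C. Guzmán and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory", *IEEE Trans. Inform. Theory* **63**, 4709–4724 (2017).

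[3] J.-P. Crouzeix, P. Marcotte and D. Zhu, "Conditions ensuring the applicability of cutting-plane methods for solving variational inequalities", *Math. Programming* **88**, 521–539 (2000).

[4] D. Davis, D. Drusvyatskiy, Y.T. Lee, S. Padmanabhan and G. Ye, "A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions", *Adv. Neural Inform. Process. Syst.* **35** (2022).

[5] K. Fan, "A generalization of Tychonoff's fixed point theorem", *Math. Ann.* **142**, 305–310 (1961).

[6] J.-L. Goffin, P. Marcotte and D. Zhu, "An analytic center cutting plane method for pseudomonotone variational inequalities", *Oper. Res. Lett.* **20**, 1–6 (1997).

[7] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes", *Pacific J. Math.* **10**, 1257–1261 (1960).

[8] N. Hadjisavvas and S. Schaible, "Pseudomonotone$_*$ maps and the cutting plane property", *J. Global Optim.* **43**, 565–575 (2009).

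[9] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thesis, Université de Paris, 1968.

[10] I.V. Konnov, "Combined relaxation methods for finding equilibrium points and solving related problems", *Russian Math.* **37** (1993).

[11] H.J. Lüthi, "On the solution of variational inequalities by the ellipsoid method", *Math. Oper. Res.* **10**, 515–522 (1985).

[12] T.L. Magnanti and G. Perakis, "A unifying geometric solution framework and complexity analysis for variational inequalities", *Math. Programming* **71**, 327–351 (1995).

[13] P. Marcotte and D. Zhu, "A cutting plane method for solving quasimonotone variational inequalities", *Comput. Optim. Appl.* **20**, 317–324 (2001).

[14] R.E. Marsten, W.W. Hogan and J.W. Blankenship, "The Boxstep method for large-scale optimization", *Oper. Res.* **23**, 389–405 (1975).

[15] A. Nemirovski, S. Onn and U.G. Rothblum, "Accuracy certificates for computational problems with convex structure", *Math. Oper. Res.* **35**, 52–78 (2010).

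[16] Y. Nesterov and J.-P. Vial, "Homogeneous analytic center cutting plane methods for convex problems and variational inequalities", *SIAM J. Optim.* **9**, 707–728 (1999).

[17] L.J. Schulman, "Communication on noisy channels: a coding theorem for computation", *Proc. 33rd IEEE Symp. on Foundations of Computer Science*, 724–733 (1992).

[18] A. Soleymani, G. Farina and P. Jaillet, "Resolvent ellipsoid for Minty set inclusions", arXiv:2611.11691 (2026).
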